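# Exact Sampling Exponents of Bounded Metric Temporal Logic for Brownian Motion with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the continuous-time truth value of a Metric Temporal Logic (MTL) formula can be recovered from samples of a process taken at the times $k/n$. The formula has bounded intervals with integer endpoints and polyhedral atomic propositions. Until operators may be nested arbitrarily. The process is either a nondegenerate Brownian motion in $\mathbb R^d$ with an adapted drift of linear growth, or a one-dimensional diffusion with bounded drift and a Lipschitz, uniformly positive diffusion coefficient. It starts off the hyperplanes that define the propositions.

Unless the samples at integer times already determine the truth value, the least possible error probability is $n^{-\alpha+o(1)}$. The exponent $\alpha\in(0,1/2]$ is given by spectral radii of weighted automata built from the formula. A finite automaton run on the interpolated samples attains this rate. In dimension one, $\alpha=1/2$ if no interval is a single point. When single points are allowed, the exponents are dense in $(0,1/2]$, and they include $2/5$ and a transcendental number. We also show that the usual discrete semantics can fail to converge when all intervals are closed, which answers a question of Ikeda, Yamagata and Kihara.

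## 1. Introduction

Noisy physical systems evolve in continuous time, and MTL is a standard language for the timing requirements placed on them. Sensors and simulations, however, deliver finitely many samples. It is therefore necessary to know how a continuous-time formula should be evaluated on samples, and how often the answer will be wrong.

Ikeda, Yamagata and Kihara [IYK24] proved that satisfaction of an MTL formula is a measurable event. They also showed that restricting all time quantifiers to a grid can give the wrong limiting probability, even for Brownian motion. Their convergence theorem covers one-dimensional diffusions and formulas without until or nested temporal operators. They left open the until operator, the case of closed intervals, and the general mechanism behind convergence.

This paper treats all formulas with bounded integer intervals and polyhedral propositions, for the processes described in the abstract (Assumptions 3.1 and 3.2). We cut a path into pieces of unit duration and run the pieces simultaneously. The resulting path visits a finite sequence of facets of a hyperplane arrangement, and a finite automaton reading this sequence almost surely decides the formula. Running that automaton on the interpolated samples gives a convergent discretization.

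Our main result, Theorem 6.2, identifies the error of this discretization and shows that no other use of the samples improves its exponent. For every such formula that is not decided at integer times,
$$
\inf_{\Psi}\ \mathbb P\big(\Psi(X_0,X_{1/n},X_{2/n},\dots,X_H)\ne\text{truth value of }\phi\big)=n^{-\alpha(\phi)+o(1)},
$$
where $H$ bounds the time horizon of $\phi$. The exponent does not depend on the drift. In dimension one it is the minimum of $1/2$ and finitely many numbers
$$
\frac{\arccos(\beta/2)+\arccos(\beta'/2)}{\pi},
$$
where $\beta,\beta'$ are growth rates of regular languages computed from $\phi$.

Two mechanisms produce the error. First, the path may touch a threshold between two samples without being observed, which contributes $n^{-1/2}$. Second, it may approach two thresholds at times that differ by an integer. The simultaneous pieces then wind around a face of codimension two, and the samples miss some of the turns. Some formulas are sensitive to these turns, and their exponents can be arbitrarily small. In dimension one this requires a single-point interval: without one, the exponent is $1/2$ at every nesting depth.

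Section 2 discusses earlier work and Section 3 fixes notation. Section 4 constructs the automaton. Section 5 gives the counterexample with closed intervals. Section 6 proves the main theorem and computes exponents. Two estimates for planar Brownian motion are proved in the appendix.

## 2. Related Works

The closest work is [IYK24], whose semantics we use. Their counterexample responds to the approximation scheme of Fu and Topcu [FT15]. Furia and Rossi [FR10] relate discrete and continuous semantics for flat formulas on signals of restricted variability. Fainekos and Pappas [FP09] do so using a positive robustness margin. More recently, Imada et al. [IWSH26] transfer a negation-free fragment with closed predicates from discrete to continuous traces. Bahari Kordabad et al. [BMMS26] verify untimed properties of stochastic differential equations (SDEs), either by recording visits between samples or by using labels with hysteresis. We know of no earlier optimal error rate for nested formulas on diffusions.

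For reachability, the rate $n^{-1/2}$ is classical [AGP95, GM04]. Bisewski and Ivanovs [BI20] study missed threshold crossings for Lévy processes. These results concern the first of our two mechanisms.

Several tools are borrowed. Running unit pieces simultaneously to remove metric constraints is due to Ouaknine, Rabinovich and Worrell [ORW09]. We use the composition theory of linear orders [Ros82] and a decidability theorem of Burgess and Gurevich [BG85]. The loss of information in the middle of a long random word also underlies Lynch's convergence laws [Lyn93]. Wedge estimates go back to Spitzer [Spi58]. Estimating pivotal events through "arms" is a standard method in percolation [GS14].

## 3. Preliminaries

We write $c,C$ for positive constants that may change from line to line. An event is *negligible* if its probability is $O(\varepsilon^p)$, or $O(n^{-p})$, for every $p$. The open ball with centre $\zeta$ and radius $\rho$ is $U(\zeta,\rho)$. All paths are continuous, and "within $\varepsilon$" means at uniform distance less than $\varepsilon$.

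### 3.1. Stochastic differential equations

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions, and let $b$ be progressively measurable. In particular, $b$ may contain a control.

**Assumption 3.1.** The initial value $X_0=\xi$ is deterministic, and one of the following holds.

- **(a)** $dX_t=b_t\,dt+\Sigma\,dW_t$ in $\mathbb R^d$, where $\Sigma$ is a constant invertible matrix and $|b_t|\le C(1+|X_t|)$.
- **(b)** $dX_t=b_t\,dt+\sigma(X_t)\,dW_t$ in $\mathbb R$, where $b$ is bounded, $\sigma$ is Lipschitz and $\inf\sigma>0$.

To *normalize* $X$, replace it by $\Sigma^{-1}X$ in case (a). In case (b), replace it by $F(X)$, where $F(x)=\int_0^x dy/\sigma(y)$. Since $F'$ is locally Lipschitz, Itô's formula shows that $F(X)$ has unit diffusion coefficient and the bounded drift $b_t/\sigma(X_t)-\sigma'(X_t)/2$. Both transformations are Lipschitz bijections that take hyperplanes to hyperplanes. **Angles are always measured after normalization.**

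Fix a finite time horizon. Let $X$ be normalized, and let $\mathbb Q$ be Wiener measure with the same starting point. The law of $X$ is absolutely continuous with respect to $\mathbb Q$. Moreover, for $p>1$ and every Borel set $E$ of paths bounded by $R_0$,
$$
\mathbb Q(E)\le C_{p,R_0}\,\mathbb P(X\in E)^{1-1/p}. \tag{3.1}
$$
Both facts follow from Girsanov's theorem and Hölder's inequality, after stopping the drift on exit from a large ball. By Gronwall's inequality, $\sup_t|X_t|$ and $\sup_t|b_t|$ have moments of all orders.

### 3.2. MTL and its semantics

Formulas are generated by $\phi::=a\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathcal U_I\phi$. An atom $a$ holds at time $t$ if $X_t\in B_a$. The formula $\phi_1\mathcal U_I\phi_2$ holds at $t$ if, for some $s\in I$, $\phi_2$ holds at $t+s$ and $\phi_1$ holds throughout $[t,t+s)$. We put $\Diamond_I\phi=\top\mathcal U_I\phi$ and $\Box_I\phi=\neg\Diamond_I\neg\phi$. This semantics is written $\models$. Restricting all times to $\mathbb N/n$ gives the discrete semantics $\models_n$.

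**Assumption 3.2.** There is a finite family of affine hyperplanes in $\mathbb R^d$, none containing $\xi$, such that each $B_a$ is a Boolean combination of the open half-spaces they bound. Every interval in $\phi$ is nonempty and bounded, and has integer endpoints.

Rational endpoints reduce to integers by a change of time unit. An interval is *punctual* if it is a single point. Fix an integer $H$ larger than every sum of right endpoints along a chain of nested operators in $\phi$. The indicator $\chi_\phi$ of $X,0\models\phi$ depends only on $X|_{[0,H)}$.

### 3.3. Stacked paths and words

The *stack* of $f:[0,H]\to\mathbb R^d$ is
$$
\hat f(t)=\big(f(t),f(t+1),\dots,f(t+H-1)\big)\in\mathbb R^{dH},\qquad 0\le t\le1.
$$
Its $H$ components are its *layers*. We write $Y=\hat X$.

Imposing each hyperplane on each layer gives an arrangement in $\mathbb R^{dH}$. A *face* is a maximal set of points having the same position (one side, the other side, or on it) relative to every hyperplane. Faces of codimension $0$, $1$ and $2$ are *cells*, *facets* and *corners*. Let $S_i$ be the union of the faces of codimension at least $i$.

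A *gallery* is a sequence $\Gamma_0e_1\Gamma_1\cdots e_k\Gamma_k$ in which the cells $\Gamma_{i-1},\Gamma_i$, possibly equal, are adjacent to the facet $e_i$. Its *word* is $\Gamma_0e_1\cdots e_k\Gamma_k$. To *reduce* a word is to replace each run of a repeated facet by one occurrence. Let $\mathcal G$ be the set of words of galleries whose end cells have the form
$$
\Gamma_0=c_0\times\dots\times c_{H-1},\qquad \Gamma_k=c_1\times\dots\times c_H,
$$
where the $c_i$ are cells in $\mathbb R^d$ and $\xi\in c_0$.

A path in $\mathbb R^{dH}$ is *regular* if it avoids $S_2$. Its visits to distinct facets then form disjoint compact sets of times. Hence it visits a finite reduced sequence of facets, called its *trace*. We call $f$ *admissible* if $\hat f$ is regular, begins and ends in cells, and $f(0)$ lies in the cell of $\xi$. Adding the end cells to the trace gives $\operatorname{word}(f)\in\mathcal G$.

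Every gallery has a *stable realization* between any prescribed points of its end cells. This is a polygon such that all sufficiently close paths are regular and have the reduced facet sequence of the gallery as their trace. To build it, cross each $e_i$ transversally, and cross back if $\Gamma_{i-1}=\Gamma_i$.

For $[a,b]\subset(0,1)$, let $\mathbb M$ be the $\sigma$-finite law of Brownian motion in $\mathbb R^{dH}$ on $[a,b]$ with Lebesgue initial distribution. Under $\mathbb M$, each $Y_t$ has Lebesgue distribution. Given $Y_t$, the two *arms* $s\mapsto Y_{t-s}$ and $s\mapsto Y_{t+s}$ are independent Brownian motions. Under $\mathbb Q$, the law of $Y|_{[a,b]}$ has the bounded, positive $\mathbb M$-density
$$
p_a(\xi,Y^0_a)\prod_{k=1}^{H-1}p_{1-b+a}(Y^{k-1}_b,Y^k_a), \tag{3.2}
$$
where $p_t$ is the heat kernel.

## 4. Proof of Regularity

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, there is a regular language $L\subset\mathcal G$ with the following properties.*

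1. *Almost surely, $X$ is admissible, and $\chi_\phi=1$ if and only if $\operatorname{word}(X)\in L$.*
2. *Membership in $L$ is unchanged by reduction.*
3. *There is $k$ such that $u\ell^kv\in L\iff u\ell^{k+1}v\in L$ for all words $u,v$, whenever $\ell$ is the facet sequence of a gallery with equal end cells.*

*The language depends only on $\phi$, the hyperplanes, the sets $B_a$, $H$ and the cell of $\xi$. For rational hyperplanes, an automaton for $L$ is computable from these data.*

We colour each time in $[0,1]$ by the face occupied at that time. A *burst* of a facet $e$ is a compact interval coloured as follows. The colour $e$ occupies a Cantor set containing both endpoints. Each gap is coloured by one of the two cells adjacent to $e$, and both cells occur between any two gaps.

**Lemma 4.2.** *All bursts of $e$ are isomorphic as coloured orders. Two bursts of $e$, separated by an open interval coloured by an adjacent cell, form a burst. No interior point of a burst is fixed by all its automorphisms.*

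*Proof.* The gaps form a countable dense order without endpoints, with two dense colours. The back-and-forth construction gives an isomorphism between any two such orders, and it extends to the intervals by completeness. The second assertion follows from the definition.

An interior point of a burst lies in a gap, is an endpoint of a gap, or cuts the burst into two bursts. In each case, the first assertion provides another point that cuts the burst into isomorphic pieces. This proves the last assertion. ∎

*Proof of Theorem 4.1.* As in [ORW09], we translate $\phi$ into a first-order sentence $\phi^*$ about coloured orders. Inductively, the statement "$\psi$ holds at $k+t$", with $k$ an integer and $t\in[0,1)$, becomes a formula in $t$. For an until operator, take a finite disjunction over the layer $l$ of the witness $l+s$. The constraint $(l+s)-(k+t)\in I$ is an order relation between $s$ and $t$, because $I$ has integer endpoints. The condition on intermediate times is a finite conjunction over layers.

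The *model* of a gallery consists of bursts of $e_1,\dots,e_k$, separated and flanked by intervals coloured $\Gamma_0,\dots,\Gamma_k$. Two distinct facets have at most one adjacent cell in common. By Lemma 4.2, the isomorphism type of the model therefore depends only on the reduced word. Let $L$ consist of the words in $\mathcal G$ whose models satisfy $\phi^*$. This gives (2).

It suffices to prove (1) under $\mathbb Q$. Almost surely $Y_0$ and $Y_1$ lie in cells. By (3.2), $Y$ avoids $S_2$, since planar Brownian motion does not hit points. The signed distance to each hyperplane has a nowhere dense zero set without isolated points, and it takes both signs near every zero [KS91, §2.9]. Thus each maximal run of visits to one facet spans a burst, and the colouring of $Y$ is a model of $\operatorname{word}(X)$.

Let $q$ be the quantifier rank of $\phi^*$. We use three standard facts about coloured orders [Ros82]:

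- there are finitely many first-order types of rank $q$;
- the type of an ordered sum is determined by the types of its summands;
- for $j\ge2^q$, the sums of $j$ and of $j+1$ copies of one order have the same type.

The last fact gives (3) with $k=2^q+2$. By the first two, an automaton recognizes $L$ by remembering the last letter and the type of the part of the model read so far.

Finally, each such part is characterized among coloured real intervals by a first-order sentence. Satisfiability over the real line of first-order sentences with order and unary predicates is decidable [BG85]. So the types, and hence the automaton, can be computed. ∎

**Definition 4.3.** The *verdict* $V(f)$ of an admissible path is the indicator of $\operatorname{word}(f)\in L$. The formula is *trivial* if membership in $L$ of a word of $\mathcal G$ depends only on its end cells.

Let $X^{(n)}$ be the linear interpolation of $X_0,X_{1/n},\dots,X_H$, where $n\ge2$. It is almost surely admissible. Indeed, $Y_{(j+1)/n}$ has a density given $Y_{j/n}$, and the endpoints for which the segment meets $S_2$ form a null set.

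Our discretization is $V(X^{(n)})$. For a fixed formula it takes $O(n)$ arithmetic operations and comparisons, and it does not use the coefficients of the SDE. In effect, it treats each crossing of the polygon as a burst. For a trivial formula it is almost surely exact.

**Lemma 4.4.** *If $\phi$ is nontrivial, there is a gallery with word $uv\in\mathcal G$, cut into $u$ and $v$ at a cell $\Gamma$, and a facet $e$ adjacent to $\Gamma$, such that exactly one of $uv$ and $uev$ lies in $L$.*

*Proof.* Consider the graph whose vertices are the cells and whose edges are the facets. Every word of $\mathcal G$ has the same reduction as the word of a walk in this graph. If the lemma fails, inserting or deleting a backtrack never changes membership in $L$.

Let $\pi,\pi'$ be walks with words in $\mathcal G$ and the same ends, and put $\ell=\pi'\pi^{-1}$. Deleting backtracks turns $\ell^k\ell^{-k}\pi$ into $\pi$, and $\ell^{k+1}\ell^{-k}\pi$ into $\pi'$. By Theorem 4.1(3), $\pi$ and $\pi'$ have the same verdict. Hence $\phi$ is trivial. ∎

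## 5. Discretization of MTL Formulas: A Counterexample with Closed Intervals

Section 5 of [IYK24] ends by asking whether $\models_n$ can fail to converge when every interval is closed. It can, even with one atom and no punctual interval.

**Theorem 5.1.** *Let $X$ be one-dimensional Brownian motion started at $0$, and let $p$ mean $X_t\ge1$. Write $\Diamond$ for $\Diamond_{[0,1]}$ and put*
$$
\psi_1=\Diamond(\neg p\wedge\Diamond p),\qquad \psi_2=\Diamond(p\wedge\psi_1),\qquad
\psi=\Box_{[1,3]}\neg p\ \wedge\ \Diamond(\psi_1\wedge\neg\psi_2).
$$
*Then $\mathbb P(X,0\models\psi)=0$, whereas $\liminf_n\mathbb P(X,0\models_n\psi)>0$.*

*Proof.* Suppose that $p$ fails throughout $[1,3]$ and that $\psi_1$ holds at $t\in[0,1]$. There are times $t\le s<s'<1$ with $X_s<1\le X_{s'}$. Let $\tau$ be the first visit to $1$ after $s$. It is also the first visit after some rational time. Hence, almost surely, $X$ takes values on both sides of $1$ in every right neighbourhood of $\tau$. Thus $p\wedge\psi_1$ holds at $\tau$, and $\psi_2$ holds at $t$. So $\psi$ almost surely fails.

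The event $\{\max_{[0,1]}X>1,\ \max_{[1,3]}X<1\}$ has positive probability. On it, for large $n$, there is a last sampling time $s'<1$ at which $p$ holds. Let $s$ be the last sampling time before $s'$ at which $p$ fails. In the discrete semantics, $\psi_1$ holds at $s$. But $\psi_2$ fails there, because the samples in $[s,3]$ contain no subsequence $p,\neg p,p$. Fatou's lemma completes the proof. ∎

## 6. Discretization of MTL Formulas: The Optimal Rate

### 6.1. The exponent of a formula

Let $K$ be a corner. In the plane orthogonal to $K$, the hyperplanes containing $K$ appear as two or more lines through the origin. Their rays correspond to the facets having $K$ in their closure, and their sectors correspond to cells. A *$K$-walk* is a nonempty sequence of rays in which consecutive rays are neighbours.

Suppose that a ray $e$ makes the angle $\theta$ with its neighbour $e'$, and the angle $\theta'$ with its other neighbour. Then $\theta+\theta'\le\pi$. For $0<\kappa<1$, put
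$$
w_\kappa(e,e')=\frac{\sin\kappa\theta'}{\sin\kappa(\theta+\theta')}
=\frac1{\sin\kappa\theta\,(\cot\kappa\theta+\cot\kappa\theta')}. \tag{6.1}
$$
Define $w_0$ by continuity; it is a stochastic matrix. The weight $w_\kappa(x)$ of a walk $x$ is the product of the weights of its steps. For a regular language $\mathcal A$ of $K$-walks, let
$$
\kappa(\mathcal A)=\sup\Big\{\kappa\in(0,1):\sum_{x\in\mathcal A}w_\kappa(x)<\infty\Big\},\qquad \sup\emptyset=0.
$$
The last expression in (6.1) shows that reversing a walk changes its weight by a bounded factor. So reversal preserves $\kappa(\mathcal A)$. Finite languages have $\kappa(\mathcal A)=1$.

Take a deterministic automaton for $\mathcal A$ whose states remember the last letter and all lie on accepting runs. Weight its transitions by (6.1), giving the first letter weight $1$. Let $\lambda(\kappa)$ be the spectral radius of the resulting matrix. The series above converges exactly when $\lambda(\kappa)<1$. Each weight (6.1) increases strictly with $\kappa$, since $x\cot x$ decreases on $(0,\pi)$. Consequently,
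$$
\lambda(\kappa)<1\ \text{ for }\kappa<\kappa(\mathcal A),\qquad
\lambda(\kappa)>1\ \text{ for }\kappa(\mathcal A)<\kappa<1. \tag{6.2}
$$

If all angles are right angles, as they are when $d=1$, every step has weight $1/(2\cos(\kappa\pi/2))$. Then
$$
\kappa(\mathcal A)=\frac2\pi\arccos\frac\beta2,\qquad
\beta=\limsup_{k\to\infty}\big(\#\{x\in\mathcal A:|x|=k\}\big)^{1/k}. \tag{6.3}
$$

Two $K$-walks $x,x'$ are *equivalent* if they have the same first letter, the same last letter, and $uxv\in L\iff ux'v\in L$ for all $u,v$. There are finitely many classes, and each is regular.

**Definition 6.1.** A pair $(\mathcal A,\mathcal A')$ of classes at $K$ is *pivotal* if there are $x\in\mathcal A$, $y\in\mathcal A'$ and words $u,v,z,z'$ such that $xzy$ and $xz'y$ reduce to $K$-walks, and
$$
uxzyv\in L,\qquad uxz'yv\in\mathcal G\setminus L.
$$
The choice of $x$ and $y$ within their classes is immaterial. The *sampling exponent* is
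$$
\alpha=\alpha(\phi)=\frac12\min\Big(\{1\}\cup\{\kappa(\mathcal A)+\kappa(\mathcal A'):(\mathcal A,\mathcal A')\text{ is pivotal at some corner}\}\Big).
$$

Pivotal pairs can be listed from the finite transition monoids of automata for $L$, $\mathcal G$ and the $K$-walks. When the hyperplanes and, in case (a), $\Sigma$ are rational, (6.2) therefore computes $\alpha$ to any precision.

We call $X$ *$\varepsilon$-fragile* if two admissible paths within $\varepsilon$ of $X$ have different verdicts. This defines an open set of paths.

**Theorem 6.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\phi$ be nontrivial. Then $0<\alpha\le1/2$, and the following hold.*

1. *$\mathbb P(X\text{ is }\varepsilon\text{-fragile})=\varepsilon^{2\alpha+o(1)}$ as $\varepsilon\to0$.*
2. *Almost surely $V(X^{(n)})=\chi_\phi$ for all large $n$, and $\mathbb P(V(X^{(n)})\ne\chi_\phi)=n^{-\alpha+o(1)}$.*
3. *With the infimum taken over all measurable functions $\Psi$,*
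$$
\inf_\Psi\mathbb P\big(\Psi(X_0,X_{1/n},\dots,X_H)\ne\chi_\phi\big)=n^{-\alpha+o(1)}.
$$

By (3), a formula is trivial exactly when $\chi_\phi$ is almost surely a function of $X_1,\dots,X_H$. We begin the proof with the positivity of the exponent.

**Lemma 6.3.** *No pivotal pair has $\kappa(\mathcal A)=\kappa(\mathcal A')=0$.*

*Proof.* Fix a ray $a$ at the corner. The classes of walks from $a$ to $a$ form a finite monoid $M$ under concatenation followed by reduction. By Theorem 4.1(3), all its subgroups are trivial. Let the walk $m$ represent an element of its minimal ideal. Then $mMm$ is a group containing $m$ [Pin86], so $msm=m$ in $M$ for every $s\in M$.

Suppose that no word of $\mathcal A$ has $m$ as a factor, that is, as a contiguous subword. The Markov chain $w_0$ avoids this factor for $k$ steps with exponentially small probability. Hence $\lambda(0)<1$, and $\kappa(\mathcal A)>0$ by continuity.

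If both exponents vanish, we may therefore choose $x=x'mx''$ and $y=y'my''$. Then the reduction of $xzy$ is equivalent to $x'my''$, whatever $z$ is. So the pair is not pivotal. ∎

The next two lemmas identify $\kappa(\mathcal A)$ as the exponent of a Brownian arm. In both, $B$ is a Brownian motion in the plane orthogonal to $K$, and $\mathcal A$ is a regular language of $K$-walks. The proofs are in Appendix A.

**Lemma 6.4.** *Let $\kappa=0$ or $0<\kappa<\kappa(\mathcal A)$. There is $C$ with the following property. Suppose that $C\varepsilon\le r\le R$ and $|B_0|\le r$, and stop $B$ on reaching radius $R$. Outside an event of probability at most $C(r/R)^\kappa$, no path within $\varepsilon$ of $B$ that avoids the origin has a trace that is a factor of a word of $\mathcal A$.*

**Lemma 6.5.** *Suppose that $\kappa(\mathcal A)<1$ and that all words of $\mathcal A$ begin with $a$ and end with $a'$. Let $D$ be a closed disc in an open sector adjacent to $a$. Let $D'\subset U(0,\rho)$ be an open disc in a sector adjacent to $a'$. Uniformly for $B_0\in\varepsilon D$ and $T\in[1/20,1]$,*
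$$
\mathbb P\big(B|_{[0,T]}\text{ stays in }U(0,\rho),\text{ has its trace in }\mathcal A,\text{ and ends in }D'\big)\ge\varepsilon^{\kappa(\mathcal A)+o(1)}.
$$

### 6.2. The upper bound

**Proposition 6.6.** $\mathbb P(X\text{ is }\varepsilon\text{-fragile})\le\varepsilon^{2\alpha-o(1)}$.

*Proof.* We normalize $X$ and measure distances between stacks, which changes $\varepsilon$ by at most a constant factor. Fix a small $\delta>0$ and put $s=\varepsilon^{2\delta}$. Constants in exponents will not depend on $\delta$.

**Step 1: comparison with $\mathbb M$.** Truncating the drift at size $\varepsilon^{-\delta}$ changes $X$ only on a negligible event. Next add $(1-t/s)^+G$ to $X_t$, where $G$ is independent and uniform on $U(0,s)$. Outside a negligible event, $X|_{[0,s]}$ stays a fixed distance inside the cell of $\xi$. Adding the same function to paths within $\varepsilon$ of $X$ then changes none of their faces, and so preserves fragility. We may thus assume that $|b_t|\le2\varepsilon^{-\delta}$ and that $X_0$ has density at most $Cs^{-d}$.

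For $t\in(0,1)$, put $h=\min\{t,1-t,s\}$. For every event $E$ determined by $Y|_{[t-h,t+h]}$,
$$
\mathbb P(E)\le C_\delta\big(\varepsilon^{-C\delta}\,\mathbb M(E)\big)^{1-\delta}. \tag{6.4}
$$
To see this, use Girsanov's theorem to remove the drift on the disjoint intervals $[k+t-2s,k+t+h]\cap[0,H]$, for $0\le k<H$. Since $s\,\varepsilon^{-2\delta}=1$, every moment of the density is bounded uniformly in $\varepsilon$. Under the new measure, the increments on each window $[k+t-h,k+t+h]$ are Brownian and independent of the past. The starting point of each window has conditional density at most $Cs^{-d}$ given the earlier windows. Hölder's inequality gives (6.4).

Removing the drift on $[k-s,k]$ shows in the same way that $Y_0$ and $Y_1$ are at distance more than $2\varepsilon$ from $S_1$, except with probability $\varepsilon^{1-C\delta}$. Put $N=\lceil\varepsilon^{-2-\delta}\rceil$ and $t_j=j/N$. Outside a negligible event, $|Y|\le\varepsilon^{-2\delta}$, and $Y$ oscillates by less than $\varepsilon$ on each $[t_j,t_{j+1}]$. Since $2\alpha\le1$, we may discard all these exceptional events.

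**Step 2: localizing a change of verdict.** Call $t$ *critical* if there are

- regular paths $g^-$ on $[0,t]$ and $g^+$ on $[t,1]$, each within $\varepsilon$ of $Y$, and
- two regular paths from $g^-(t)$ to $g^+(t)$ inside $U(Y_t,2\varepsilon)$,

such that one of the two concatenations has its word in $L$ and the other has its word in $\mathcal G\setminus L$.

If $X$ is fragile, some regular $g$ within $\varepsilon$ of $Y$ has the same end cells as $Y$ and the opposite verdict. Let $g_j$ follow $g$ up to $t_j$, move to $Y_{t_j}$ inside $U(Y_{t_j},\varepsilon)\setminus S_2$, and then follow $Y$. This is possible because $S_2$ has codimension at least two. The verdicts of $g_0$ and $g_N$ differ, so those of some $g_j$ and $g_{j+1}$ differ.

Then $t_j$ is critical. Take $g^-=g|_{[0,t_j]}$, and let $g^+$ wait at $Y_{t_{j+1}}$ until time $t_{j+1}$ and then follow $Y$. A critical time satisfies $\operatorname{dist}(Y_t,S_1)<2\varepsilon$, so $1\le j<N$.

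**Step 3: the two arms.** Fix $t$ and work under $\mathbb M$ on $[t-h,t+h]$, given $Y_t=\zeta$ with $\operatorname{dist}(\zeta,S_1)<2\varepsilon$. Put
$$
r=\varepsilon\vee\big(1\wedge\operatorname{dist}(\zeta,S_2)\big),\qquad
R=\varepsilon\vee\big(1\wedge\operatorname{dist}(\zeta,S_3)\big),
$$
$$
\rho_1=\varepsilon^\delta(r\wedge\sqrt h),\qquad \rho_2=\varepsilon^\delta(R\wedge\sqrt h).
$$
We claim that criticality of $t$ implies an event of the two arms whose probability is at most
$$
\varepsilon^{-C\delta}\Big(1\wedge\frac\varepsilon{\rho_1}\Big)^2\Big(1\wedge\frac r{\rho_2}\Big)^{2\alpha}. \tag{6.5}
$$
This bound is at least $\varepsilon^3$, so it absorbs negligible events.

We use the following geometric fact. There is $c_0\in(0,1)$ such that the hyperplanes meeting $U\big(\zeta,c_0(1\wedge\operatorname{dist}(\zeta,S_i))\big)$ have a common intersection of codimension less than $i$. Indeed, hyperplanes with no common point cannot all be arbitrarily close to one point. For hyperplanes with a common point, the distance to their intersection is at most a constant times the largest distance to one of them.

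*From radius $\varepsilon$ to radius $\rho_1$.* Suppose that $\rho_1\ge4\varepsilon$. The ball $U(\zeta,\rho_1+\varepsilon)$ meets only one hyperplane, in one facet $e$. Each connecting path therefore has trace $e$ or the empty trace. Outside a negligible event, both arms leave $U(\zeta,\rho_1)$ before time $h$.

If an arm reaches distance $\varepsilon$ on both sides of the hyperplane before leaving, the corresponding $g^\pm$ visits $e$. This occurrence of $e$ absorbs the connecting trace under reduction, so $t$ is not critical. By the gambler's ruin estimate for a half-space, each arm fails to do this with probability at most $C\varepsilon/\rho_1$. This gives the squared factor in (6.5).

*From radius $r$ to radius $\rho_2$.* Suppose that $\rho_2\ge C_1r$, where $C_1$ is large. The point of $S_2$ nearest to $\zeta$ lies in a corner $K$, and the hyperplanes meeting $U(\zeta,c_0R)$ are exactly those containing $K$. Run each arm until its projection orthogonal to $K$ reaches radius $\rho_2$. Outside a negligible event, this happens before time $h$ and before the arm leaves $U(\zeta,c_0R/2)$.

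Let $x$ and $y$ be the traces of $g^-$ and $g^+$ on these two time intervals. If $t$ is critical and both traces are nonempty, their classes form a pivotal pair $(\mathcal A,\mathcal A')$. On leaving $U(\zeta,\rho_1)$, each arm has projected radius at most $2r$. From that moment, apply the strong Markov property and Lemma 6.4 with inner radius $C_1r$. We use the reversal of $\mathcal A$ for the backward arm and $\mathcal A'$ for the forward arm. Since $\kappa(\mathcal A)+\kappa(\mathcal A')\ge2\alpha$, this gives a further factor $C(r/\rho_2)^{2\alpha-2\delta}$.

If one trace is empty, apply the lemma to that arm with a nonempty finite language, whose exponent is $1\ge2\alpha$. Summing over the finitely many cases proves (6.5).

**Step 4: summation.** The points $\zeta$ with $|\zeta|\le\varepsilon^{-2\delta}$ and $\operatorname{dist}(\zeta,S_1)<2\varepsilon$ have volume at most $\varepsilon^{1-C\delta}$. Those with $r$ and $R$ in prescribed dyadic ranges have volume at most $\varepsilon^{1-C\delta}rR$. Indeed, such a point lies within $2\varepsilon$, $r$ and $R$ of three hyperplanes with independent normals, where a constraint is omitted if the corresponding number is $1$.

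Use $(1\wedge a)^2\le a^{1+2\alpha}$ in (6.5). Up to a factor $\varepsilon^{-C\delta}$, a dyadic range with $r\le\sqrt h$ contributes at most
$$
\varepsilon rR\Big(\frac\varepsilon r\Big)^{1+2\alpha}\Big(\frac r{R\sqrt h}\Big)^{2\alpha}
=\varepsilon^{2+2\alpha}R^{1-2\alpha}h^{-\alpha}\le\frac{\varepsilon^{2+2\alpha}}h.
$$
Up to the same factor, the points with $r>\sqrt h$ contribute at most $\varepsilon(\varepsilon/\sqrt h)^{1+2\alpha}\le\varepsilon^{2+2\alpha}/h$.

There are $O(\log^2(1/\varepsilon))$ dyadic ranges. By (6.4), criticality of $t_j$ is contained, apart from the discarded events, in an event of probability at most $\varepsilon^{2+2\alpha-C\delta}/h(t_j)$. Finally,
$$
\sum_{j=1}^{N-1}\frac1{h(t_j)}\le\frac Ns+2N(1+\log N)\le\varepsilon^{-2-C\delta}.
$$
The probability of fragility is thus at most $\varepsilon^{2\alpha-C\delta}$ for small $\varepsilon$, and $\delta$ is arbitrary. ∎

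### 6.3. The lower bound

**Proposition 6.7.** *If $\phi$ is nontrivial, then uniformly in $\Psi$,*
$$
\mathbb P\big(\Psi(X_0,X_{1/n},\dots,X_H)\ne\chi_\phi\big)\ge n^{-\alpha-o(1)}.
$$

*Proof.* Normalization preserves the information in the samples. By (3.1), it suffices to prove the bound under $\mathbb Q$ for the event
$$
E=\{\Psi\ne V(X),\ \sup|Y|\le R_0\},
$$
with a suitable fixed $R_0$. Put $\varepsilon=n^{-1/2}$. We distinguish two cases.

- *Facet case, $\alpha=1/2$.* Take $u,v,e,\Gamma$ from Lemma 4.4, and put $\Gamma^-=\Gamma^+=\Gamma$.
- *Corner case, $\alpha<1/2$.* Take a pivotal pair with $\kappa(\mathcal A)+\kappa(\mathcal A')=2\alpha$, together with the words of Definition 6.1. In a gallery for $uxzyv$, let $\Gamma^-$ be the cell just before $x$ and $\Gamma^+$ the cell just after $y$.

Choose a point of the facet or corner. Let $O$ be a neighbourhood of it that meets only the hyperplanes containing that face, and that is the product of a tangential ball and a normal ball. Choose points of $O\cap\Gamma^-$ and $O\cap\Gamma^+$. Take stable realizations of $u$ ending at the first point and of $v$ starting at the second. The condition on end cells in $\mathcal G$ lets us choose their outer endpoints so that consecutive layers join and layer $0$ starts at $\xi$.

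Given $Y|_{[1/4,3/4]}$, the rest of $X$ consists of independent Brownian bridges and a final Brownian segment. These give positive probability to every tube with matching endpoints. Hence there are small product neighbourhoods $O^\pm\subset O\cap\Gamma^\pm$ and a number $R_0$ with the following property. Whenever $Y_{1/4}\in O^-$ and $Y_{3/4}\in O^+$, the outer parts of $Y$ spell $u$ and $v$, up to reduction, and are bounded by $R_0$, with conditional probability at least $c$. We enlarge $R_0$ so that $O\subset U(0,R_0)$.

Next choose sets $D^\pm$ in the normal space. In the facet case, let $D^\pm=[1,2]$ on the side of $\Gamma$. In the corner case, let $a$ be the last letter of $x$ and $a'$ the first letter of $y$. Take stable planar realizations of $aza'$ and $az'a'$ with common endpoints, and let $D^-$ and $D^+$ be small closed discs around those endpoints.

For $t=j/n\in[1/3,2/3]$ and $t'=t+1/n$, let $A_j$ be the event that the following hold.

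1. The normal parts of $Y_t$ and $Y_{t'}$ lie in $\varepsilon D^-$ and $\varepsilon D^+$. Their tangential parts lie in the tangential ball of half the radius and differ by at most $\varepsilon$.
2. On $[1/4,t]$ and $[t',3/4]$, the path stays in $O$, with $Y_{1/4}\in O^-$ and $Y_{3/4}\in O^+$. The two traces are empty in the facet case, and belong to $\mathcal A$ and $\mathcal A'$ in the corner case.
3. The outer parts spell $u$ and $v$ and are bounded by $R_0$.

In the facet case, condition 1 has $\mathbb M$-measure at least $c\varepsilon$, and each arm satisfies condition 2 with probability at least $c\varepsilon$. In the corner case, condition 1 has measure at least $c\varepsilon^2$, and Lemma 6.5 applies to both arms. In both cases, (3.2) gives
$$
\mathbb Q(A_j)\ge\varepsilon^{2+2\alpha+o(1)}. \tag{6.6}
$$

Condition on $Y$ outside $(t,t')$. This determines $A_j$ and all the samples, and the remaining piece is a Brownian bridge of duration $\varepsilon^2$. On $A_j$, by scaling, this bridge stays in $O$ and produces either prescribed verdict with probability at least $c$. In the facet case it touches or avoids $e$. In the corner case it follows one of the two stable realizations. Thus $E$ has conditional probability at least $c$ on $A_j$.

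It remains to control the overlap of the events $A_j$. Let $J$ be the set of $j$ with $j/n\in[1/3,2/3]$ such that $|Y_{j/n}|\le R_0$ and the normal part of $Y_{j/n}$ has size at most $C\varepsilon$. In the facet case, redefine $J$ to be empty unless all stacked samples in $[1/4,3/4]$ lie on the side of $\Gamma$. Then $J$ is determined by the samples, and $A_j\subset\{j\in J\}$.

For each $\delta>0$, the event $|J|>n^\delta$ is negligible. In the facet case, a sample within $C\varepsilon$ of the hyperplane is followed by one on the other side with probability at least $c$. Hence $\mathbb M(|J|>k)\le Cn(1-c)^k$. In the corner case, the planar heat kernel gives
$$
\mathbb M(j_1,\dots,j_p\in J)\le\frac{C^p}n\prod_{i<p}\frac1{j_{i+1}-j_i}\qquad(j_1<\dots<j_p),
$$
so every moment of $|J|$ is at most a power of $\log n$. Both estimates transfer to $\mathbb Q$ by (3.2).

Since $\sum_j\mathbf 1_{A_j}\le|J|$, we obtain
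$$
n^\delta\,\mathbb Q(E)\ge\sum_j\mathbb Q\big(E\cap A_j\cap\{|J|\le n^\delta\}\big)
\ge c\sum_j\mathbb Q(A_j)-n\,\mathbb Q(|J|>n^\delta).
$$
By (6.6), the right side is at least $n^{-\alpha-o(1)}$. Let $\delta\to0$. ∎

*Proof of Theorem 6.2.* Lemma 6.3 gives $\alpha>0$. Fix a small $\delta>0$. By the Burkholder–Davis–Gundy inequality, $X^{(n)}$ is within $n^{-1/2+\delta}$ of $X$ outside a negligible event. Propositions 6.6 and 6.7 therefore give
$$
\begin{aligned}
n^{-\alpha-o(1)}&\le\inf_\Psi\mathbb P(\Psi\ne\chi_\phi)\le\mathbb P\big(V(X^{(n)})\ne\chi_\phi\big)\\
&\le\mathbb P\big(X\text{ is }n^{-1/2+\delta}\text{-fragile}\big)+O(n^{-1})\le n^{-\alpha+\delta+o(1)}.
\end{aligned}
$$
Letting $\delta\to0$ proves the rates in (2) and (3). Since fragility is monotone in $\varepsilon$, it also proves (1). Monotonicity and (1) show that almost every path fails to be $\varepsilon$-fragile for some $\varepsilon>0$. Uniform convergence of $X^{(n)}$ then gives the first assertion of (2). ∎

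Part (1) allows arbitrary perturbations, so it also applies when exact samples are unavailable.

**Corollary 6.8.** *In Theorem 6.2, suppose that $b_t=b(X_t)$ with $b$ Lipschitz. Let $\bar X^{(n)}$ be the linearly interpolated Euler scheme with step $1/n$, driven by $W$. Then*
$$
\big|\mathbb P\big(V(\bar X^{(n)})=1\big)-\mathbb P(X,0\models\phi)\big|\le\mathbb P\big(V(\bar X^{(n)})\ne\chi_\phi\big)\le n^{-\alpha+o(1)}.
$$

*Proof.* The Euler iterates have a joint density, so $\bar X^{(n)}$ is almost surely admissible. Their maximal error on the grid is $O(n^{-1/2})$ in every $L^p$ with $p<\infty$ [Pag18, Chapter 7]. Hence $\bar X^{(n)}$ is within $n^{-1/2+\delta}$ of $X$ outside a negligible event. Apply Theorem 6.2(1). ∎

### 6.4. The case of formulas without punctual intervals

Formulas without punctual intervals form the logic MITL [AFH96].

**Theorem 6.9.** *Under the hypotheses of Theorem 6.2, suppose that $d=1$ and that $\phi$ has no punctual interval. Then $\alpha=1/2$.*

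*Proof.* We show that the words $x,y$ of Definition 6.1 cannot both have length at least $3$. One class of each pivotal pair is then finite, and the theorem follows.

Read a model as a signal on $[0,H)$, and extend it by a constant. For a subformula $\phi_1\mathcal U_I\phi_2$ and a layer $l$, put
$$
T_l=\{s\in[0,1):\phi_2\text{ holds at }l+s\text{ and }\phi_1\text{ holds on }[l,l+s)\}.
$$
The *summary* of layer $l$ records, for each such subformula, the convex hull of $T_l$ and whether $\phi_1$ holds throughout the layer. The endpoints of these hulls are the *markers* of the layer. We first prove the following.

> (∗) Suppose that two models have equal summaries in all layers above $k$. Let $\Phi$ be an increasing homeomorphism of $[0,1]$ that fixes the markers of those layers and carries the colouring of layer $k$ in one model to that in the other. Then $\Phi$ carries the truth set of every subformula in layer $k$ to the corresponding truth set.

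We use induction on subformulas. For an until at $k+t$, a witness in the same layer is described by order relations alone. Consider a witness in a layer $l>k$. Since $I$ has distinct integer endpoints, the set $\{s\in[0,1):l+s-k-t\in I\}$ is empty, is everything, or is an initial or final segment cut at $t$. Whether it meets $T_l$ depends only on the hull of $T_l$ and on the position of $t$ relative to the markers. The remaining conditions concern the rest of layer $k$ and whole intermediate layers. This proves (∗).

Since $d=1$, a corner involves one threshold in each of two distinct layers $i,i'$, and the letters of a $K$-walk alternate between these layers. Suppose that $|x|,|y|\ge3$. Choose models of $uxzyv$ and $uxz'yv$ that coincide except between the last burst of $x$ and the first burst of $y$. Let $J_H$ be the open interval from the start of the first burst of $x$ to the end of the last burst of $y$.

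By downward induction, we construct open intervals $J_k\subset J_{k+1}$ such that the two models have equal summaries in all layers from $k$ upwards, and none of the markers of these layers lies in $J_k$. This holds for $k=H$, since constant layers have markers only at $0$ and $1$.

If $k\notin\{i,i'\}$, layer $k$ is the same in both models, so its summaries agree by (∗). It is constant on $J_{k+1}$. Applying (∗) to one model, every homeomorphism supported in $J_{k+1}$ fixes the markers of layer $k$. So they lie outside $J_{k+1}$, and we put $J_k=J_{k+1}$.

If $k\in\{i,i'\}$, let $J_k\subset J_{k+1}$ be the largest open interval that starts with a layer-$k$ burst of $x$ and ends with a layer-$k$ burst of $y$. Length $3$ suffices to make this choice twice. On the closure of $J_k$, layer $k$ on its own is a single burst in each model. By Lemma 4.2 and (∗), its markers lie outside $J_k$. An isomorphism between the two bursts, extended by the identity, therefore fixes these markers. By (∗), the summaries agree.

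At $k=0$, (∗) shows that $\phi$ has the same value at time $0$ in both models. This contradicts pivotality. ∎

### 6.5. Examples of smaller exponents

Let $d=1$ and $\xi>0$, with the single threshold $0$, and put $Z_t=(X_t,X_{t+2})$. Sign conditions on $Z_t$ are expressible using $\Diamond_{[2,2]}$. Alternatively, let $d=2$, let $\Sigma$ be the identity and let $\xi$ lie in the open positive quadrant. In this case take the coordinate axes as hyperplanes and put $Z=X$, so that no punctual interval is needed.

For each open half-axis $e$, let $r_e$ say that $Z_t\in e$. For walks on the four half-axes, define
$$
\vartheta_e=r_e,\qquad
\vartheta_{ee'x}=r_e\wedge\Big(\big(\textstyle\bigwedge_{a\ne e}\neg r_a\big)\,\mathcal U_{[0,1]}\,\vartheta_{e'x}\Big).
$$
Fix integers $1\le m<k$. A walk is *forbidden* if it has at most $k$ steps and more than $m$ of them are counterclockwise. It is *good* if it has no forbidden factor. Put
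$$
\phi_{k,m}=\Box_{[1,2]}\big(Z\in(0,\infty)^2\big)\ \wedge\ \neg\Diamond_{[0,1]}\bigvee_{x\text{ forbidden}}\vartheta_x.
$$
Let $\beta_{k,m}$ be the exponential growth rate of the good walks.

**Theorem 6.10.** *In both settings, under Assumption 3.1, the formula $\phi_{k,m}$ is nontrivial and*
$$
\alpha(\phi_{k,m})=\min\Big\{\frac12,\ \frac2\pi\arccos\frac{\beta_{k,m}}2\Big\}.
$$
*These exponents are dense in $(0,1/2]$. Moreover, $\alpha(\phi_{2,1})=2/5$, and $\alpha(\phi_{3,2})\approx0.257$ is transcendental.*

*Proof.* The first conjunct forces two coordinates of the stack to stay positive. It also keeps all witnesses of the nested untils in $[0,1)$. Given the first conjunct, the second says that the trace of $Z|_{[0,1]}$ has no forbidden factor.

Consider a pivotal pair with both classes infinite, and choose $|x|,|y|\ge2$. Both coordinates that vanish on the corner then vanish somewhere along $x$. So neither is one of the coordinates forced to stay positive. If at most one of them is a coordinate of $Z|_{[0,1]}$, replacing $z$ by $z'$ does not change the trace of $Z$. Hence they are the two coordinates of $Z|_{[0,1]}$. Since $uxzyv\in L$ for all representatives, both classes consist of good walks. By (6.3), $\alpha$ is at least the stated value.

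Conversely, take the corner at which these two coordinates vanish and all others are positive. In some class $\mathcal A$, the good walks have growth rate $\beta_{k,m}$. Let $x=y$ be a good walk in $\mathcal A$. Let $u$ and $v$ connect $x$ and $y$ to the positive orthant by clockwise steps. Let $z$ join $x$ to $y$ by more than $k$ clockwise steps, and let $z'$ do so by more than $k$ counterclockwise steps. Then $(\mathcal A,\mathcal A)$ is pivotal. This proves nontriviality and the formula for $\alpha$.

If $k\to\infty$ and $m/k\to\gamma\in(0,1/2)$, then
$$
\beta_{k,m}\to\gamma^{-\gamma}(1-\gamma)^{-(1-\gamma)}.
$$
For the upper bound, cut a good walk into blocks of $k$ steps. For the lower bound, concatenate long blocks of fixed length whose proportion of counterclockwise steps is slightly below $\gamma$. The limits fill $(1,2)$, which proves density.

The number $\beta_{2,1}$ is the golden ratio $2\cos(\pi/5)$, which gives $\alpha=2/5$. The number $\beta_{3,2}=2\cos(\pi\alpha/2)$ is the real root of $x^3-x^2-x-1$. Thus $e^{i\pi\alpha/2}$ is algebraic, and the Gelfond–Schneider theorem shows that $\alpha$ is rational or transcendental. If it were rational, all conjugates of $\beta_{3,2}$ would be real. But the cubic is irreducible and has two nonreal roots. ∎

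## 7. Conclusion

Under Assumptions 3.1 and 3.2, every MTL formula has a convergent discretization, whatever its nesting depth. Its error exponent is the best that equally spaced samples allow, and can be read off an automaton. In dimension one, only punctual intervals can push the exponent below $1/2$. Once they are allowed, no single polynomial rate holds for all formulas.

Our lower bounds concern the truth value of the sampled path. The satisfaction probability alone may be approximable at a faster rate. We have not determined the factor $n^{o(1)}$, and we have not treated unbounded intervals, curved boundaries, degenerate noise, or state-dependent noise in several dimensions.

## Appendix A. Estimates for Planar Brownian Motion

Start $B$ at radius $1$ and angle $\theta$ in the wedge $0\le\arg\le\Theta$, where $\Theta\le\pi$. Let $T$ be its exit time. For $0<\kappa<1$,
$$
\mathbb E\sup_{t\le T}|B_t|^\kappa\le C_\kappa,\qquad
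\mathbb E\big[|B_T|^\kappa;\ \arg B_T=\Theta\big]=\frac{\sin\kappa\theta}{\sin\kappa\Theta}. \tag{A.1}
$$
Indeed, for $\kappa<\kappa'<1$, the harmonic function $|z|^{\kappa'}\cos\kappa'(\arg z-\Theta/2)$ is comparable to $|z|^{\kappa'}$ on the wedge. The maximal inequality gives $\mathbb P(\sup_{t\le T}|B_t|>a)\le Ca^{-\kappa'}$, which proves the first assertion. Optional stopping for $|z|^\kappa\sin(\kappa\arg z)$ then gives the second.

In particular, $w_\kappa(e,e')$ is the $\kappa$-th moment of the ratio of radii over one step from $e$, restricted to the event that the next ray is $e'$.

*Proof of Lemma 6.4.* We may assume that $\kappa>0$ and $R\ge4r$. Choose $\kappa<\kappa'<\kappa(\mathcal A)$. Let $F$ be the set of factors of words of $\mathcal A$, where the empty word has weight $1$. By (6.2), there is $\nu>1$ with
$$
M:=\sum_{x\in F}\nu^{|x|}w_{\kappa'}(x)<\infty.
$$
Thicken each ray to a closed sector of small half-angle $\gamma$. Take the constant in the lemma larger than $1/\sin\gamma$. While $|B|\ge r$, the argument of any path $g$ within $\varepsilon$ of $B$ differs from $\arg B$ by less than $\gamma$.

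A *trial* starts at radius $2r$ and ends at radius $r$ or $R$. Let $T_0$ be its starting time, and let $T_1$ be the first time from $T_0$ at which $B$ is in a thick ray. Let $T_{i+1}$ be the first time after $T_i$ at which it is in a different thick ray. Denote these rays by $a_1,a_2,\dots$. We define the times and rays for the unstopped motion.

Call $i\ge2$ *missed* if $B$ does not visit both edges of the thick ray $a_i$ during $[T_i,T_{i+1}]$. If this interval lies within the trial, $g$ can meet no ray other than $a_i$ on it, and $g$ does meet $a_i$ unless $i$ is missed. Suppose that the trace of $g$ lies in $F$ and that the trial reaches radius $R$ during $[T_k,T_{k+1}]$. Then the following event $E_k$ occurs: each maximal run of indices in $\{2,\dots,k-1\}$ that are not missed spells a word of $F$.

Put $G_i=(|B_{T_{i+1}}|/|B_{T_i}|)^{\kappa'}$. For $i\ge2$ and small $\gamma$, (A.1) gives, conditionally on the past at $T_i$,
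$$
\mathbb E[G_i;\ a_{i+1}=e]\le\nu\,w_{\kappa'}(a_i,e),\qquad
\mathbb E[G_i]\le C,\qquad
\mathbb E[G_i;\ i\text{ missed}]\le C\gamma.
$$
For the last bound, use the wedge between the far edge of $a_i$ and the near edge of the neighbouring thick ray on the side of arrival. The motion starts at angle $2\gamma$ from the former edge and must exit through the latter.

Decompose $E_k$ according to its $l$ missed indices and the $l+1$ possibly empty runs that they separate. Successive conditioning gives
$$
\sum_k\mathbb E\Big[\Big(\frac{|B_{T_k}|}{2r}\Big)^{\kappa'};\ E_k\Big]\le C\sum_{l\ge0}(CM)^{l+1}(C\gamma)^l<\infty
$$
once $\gamma$ is small enough. Now apply the first bound of (A.1) on $[T_k,T_{k+1}]$, followed by Markov's inequality. The probability that, for some $k$, the trial reaches $R$ during $[T_k,T_{k+1}]$ and $E_k$ occurs is at most $C(r/R)^{\kappa'}$.

Each trial reaches $R$ with probability $\log2/\log(R/r)$, so the expected number of trials is $\log_2(R/r)$. The exceptional event thus has probability at most $C\log(R/r)(r/R)^{\kappa'}\le C'(r/R)^\kappa$. ∎

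*Proof of Lemma 6.5.* Fix $\kappa\in(\kappa(\mathcal A),1)$. By (6.2), some power of the weighted transition matrix has a diagonal entry greater than $1$. Hence there are a state and a set $\Lambda$ of loops at that state, all of one length $l$, with total $w_\kappa$-weight greater than $1$. Choose words $x_0,x_1$ with $x_0\Lambda^*x_1\subset\mathcal A$, and let $e$ be the last letter of $x_0$.

A *block* is a Brownian motion started at radius $1$ on $e$ and run for $l$ steps from ray to ray. It is *successful* if its steps spell a word of $\Lambda$, its duration is at most $A$, and its radius stays in $[1/A,A]$. Let $\Delta$ be the logarithm of its final radius, and put
$$
G(\theta)=\mathbb E[e^{\theta\Delta};\ \text{success}].
$$
By (A.1) and monotone convergence, $G(\kappa)>1$ for large $A$. Since $G(0)\le1$ and $\log G$ is convex, $\mu=G'(\kappa)/G(\kappa)$ is positive. It is the mean of the bounded variable $\Delta$ under the tilted law with density $e^{\kappa\Delta}\mathbf 1_{\rm success}/G(\kappa)$.

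Fix a small $\delta>0$ and put $k=\lfloor(1-\delta)\log(1/\varepsilon)/\mu\rfloor$. Successive blocks, rescaled to start at radius $1$, are independent. Under the tilted law, the inequalities
$$
|\Delta_1+\dots+\Delta_i-i\mu|\le k^{2/3}\qquad(i\le k)
$$
hold with probability tending to $1$. Under the original law, the probability that all $k$ blocks succeed and these inequalities hold is therefore at least
$$
\tfrac12G(\kappa)^ke^{-\kappa(k\mu+k^{2/3})}\ge\varepsilon^\kappa
$$
for small $\varepsilon$.

Starting in $\varepsilon D$, the motion spells $x_0$ with probability at least $c$, within time $C\varepsilon^2$ and at radii comparable to $\varepsilon$. Follow this by the $k$ blocks, and then by $x_1$ at a further constant cost. The trace now lies in $\mathcal A$. The radius has stayed below $\varepsilon^{\delta-o(1)}$, the elapsed time tends to $0$, and the motion is on the ray $a'$ at radius $\varepsilon^{\delta+o(1)}$.

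From then on, keep the motion inside the wedge formed by the two sectors adjacent to $a'$, so that the trace does not change. With probability at least $c$, it doubles its radius in time at most the square of that radius and ends in a fixed smaller wedge. After $O(\delta\log(1/\varepsilon))$ doublings it reaches a small fixed radius, at a time less than $1/40$. With a further probability at least $c$, it stays in the wedge and in $U(0,\rho)$ until time $T$, and ends in $D'$.

The total probability is at least $\varepsilon^{\kappa+C\delta}$. Let $\delta\to0$ and then $\kappa\downarrow\kappa(\mathcal A)$. ∎
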